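# Comparing tail expectile-VaR forecasts beyond the sample range in the semiparametric Generalized Pareto model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expectile forecasts can be ranked by scoring functions, and Generalized Pareto (GP) models extrapolate them to levels $\tau$ at which nothing has been observed. We determine when the ranking can be extrapolated too. Each of $T$ losses is assumed to have a heavy conditional GP tail with finite mean, up to a uniform second-order error with parameter $-\beta$, and gains with bounded second moment. Location, scale and shape stay in a compact set but otherwise change arbitrarily over time.

When $T(1-\tau)\to0$, no exactly consistent score can reliably detect underprediction by half. We construct a nearly consistent score that, at any level $\tau=1-T^{-\kappa}$ with $\kappa\ge1$, separates the true expectile from every forecast whose truncated root mean square log-error exceeds $T^{-\beta/(2\beta+1)+\varepsilon}$. No procedure has a better exponent, even for i.i.d. losses. At general extreme levels, the best possible resolution tends to zero if and only if $\log\log(1/(1-\tau))=o(\log T)$, and we find its exact logarithmic asymptotics. The same results hold for the Value-at-Risk.

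**Keywords:** Elicitability, Expectile, Forecast comparison, Generalized Pareto model, Minimax rate

**Mathematics Subject Classification:** 62C20, 62G32, 62P05, 91G70

**JEL Classification:** C14, C52, C53, C58

## 1 Introduction

A risk measure turns the distribution of a loss $Y$ into a capital requirement. Two properties are commonly asked of it. *Coherence* (Artzner et al., 1999) governs how it responds when positions are increased, rescaled or merged. *Elicitability* (Gneiting, 2011) means that it minimizes the expectation of a scoring function, so that rival forecasts can be ranked by their average realized scores. The Value-at-Risk (VaR), which is the quantile $q_\tau$, has only the second property, and the Expected Shortfall has only the first. The expectile $\xi_\tau$ of Newey and Powell (1987), defined by

$$\tau\,\mathbb E(Y-\xi_\tau)_+=(1-\tau)\,\mathbb E(\xi_\tau-Y)_+,$$

has both for $\tau\ge1/2$, and no other law-invariant risk measure does (Ziegel, 2016).

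The levels of interest are often so high that the risk measure has to be extrapolated. Daouia et al. (2018) did this for expectiles by the method of Weissman (1978). Abbas et al. (2025) developed GP estimators, which also account for the location of the tail. They then ranked twelve extrapolating forecasters by realized score, over $T=217$ to $766$ days and at levels up to $\tau=1-1/1500$. At the top of this range, $T(1-\tau)<1$.

That exercise exposes a gap between elicitability and extrapolation. The forecasts reach past the data by relying on a tail model, while the score that judges them makes no use of that model. **Does the GP model allow forecasts to be compared at the levels at which it allows them to be made?** A useful answer should not assume a model for the dynamics, since the dynamics are what the forecasters disagree about.

We let the location, scale and shape of the conditional tail move arbitrarily within a compact set of heavy-tailed GP parameters. Each conditional law may therefore be observed only once. The model, stated in (2.1), allows a second-order error with parameter $-\beta$. For levels with $T(1-\tau)=O(1)$ we prove the following.

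1. Every score that is exactly consistent on this model weakly favors the lower of two forecasts unless a loss reaches it. This holds throughout the range of Pareto expectiles in the model (Theorem 1).
2. There is an explicit, nearly consistent score that ranks forecasts without needing any exceedance (Theorem 2). At all polynomial levels $1-\tau=T^{-\kappa}$, its resolution has exponent arbitrarily close to $\beta/(2\beta+1)$. This is the optimal exponent for estimating a single tail index from i.i.d. data (Hall and Welsh, 1984).
3. This score is optimal on the logarithmic scale among all comparison procedures (Theorem 3 and Corollary 1). The best resolution is
$$J_T^{-(1+o(1))J_T},\qquad J_T\sim\frac{\beta}{2\beta+1}\,\frac{\log T}{\log\log(1/(1-\tau))},$$
when $J_T\to\infty$. It stays away from zero when $J_T$ is bounded.

The key observation is that a forecast at an extreme level implicitly announces a tail index. By expanding around that index, the unobserved excess over the forecast can be replaced by a linear combination of lower layers of the same day's loss. Linearity makes it legitimate to average over days with different tails.

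Section 2 sets out the model and reviews earlier work. Section 3 contains the results, including their VaR versions. Section 4 discusses their limits. The proofs are in the Appendices.

## 2 An overview of the state of the art

### 2.1 Statistical model

Let $Y_1,\dots,Y_T$ be losses adapted to a filtration $(\mathcal F_t)$. Let $F_t$ be the conditional distribution function of $Y_t$ given $\mathcal F_{t-1}$, and set $\xi_t=\xi_\tau(F_t)$. A *forecaster* is a predictable sequence $x=(x_t)$ of positive numbers. It is *ideal* if $x_t=\xi_t$ for all $t$. The distance between two forecasters is

$$\mathsf d_T(x,x')=\Big(\frac1T\sum_{t=1}^T\min\{1,\log^2(x_t/x'_t)\}\Big)^{1/2}.$$

Fix $1<\alpha_-<\alpha_+$, $\beta>0$ and $M\ge3$. Let $\mathcal G$ be the class of distribution functions $F$ such that, for some $\alpha\in[\alpha_-,\alpha_+]$, $\lambda\in[1/M,M]$ and $b\in[0,M]$,

$$\big|\overline F(y)-\lambda(y-b)^{-\alpha}\big|\le My^{-\alpha(1+\beta)}\ \text{ for all } y\ge2M,\qquad\int_{-\infty}^0y^2\,dF(y)\le M.\tag{2.1}$$

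Here $\overline F=1-F$. We take $M$ large enough in terms of $\alpha_-$ and $\alpha_+$, which only enlarges the class.

The leading term in (2.1) is a GP tail with extreme value index $\gamma=1/\alpha\in(0,1)$. The error bound is a uniform form of the extended second-order condition used by Abbas et al. (2025), with $\rho=-\beta$. Any compact set of GP parameters with $0<\gamma<1$ takes this form after a constant is added to all losses and forecasts. Losses and forecasts may also be standardized first by a predictable location and volatility, which need only be accurate enough to keep the parameters bounded.

Our only assumption on the process is

$$F_t\in\mathcal G\quad\text{almost surely, for } t=1,\dots,T.\tag{2.2}$$

No stationarity, mixing or smoothness in $t$ is required. The level $\tau=\tau_T$ is extreme, in the sense that $T(1-\tau)=O(1)$. We write

$$\omega=\frac{\tau}{1-\tau},\qquad\ell=\log\omega,\qquad r=\frac{\beta}{2\beta+1},\qquad J_T=\frac{r\log T}{\log\ell}.$$

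### 2.2 Comparison by realized scores

For $x>0$, the function

$$V(x,y)=(1-y/x)_+-\omega\,(y/x-1)_+\tag{2.3}$$

has mean zero exactly when $x$ is the $\tau$-expectile. Integrating it in $x$ against nonnegative weights gives the usual consistent scores (Gneiting, 2011; Ehm et al., 2016). Given predictable weight functions $h_t$ with values in $[0,1]$, the average expected score difference of two forecasters is

$$\Delta_T=\frac1T\sum_{t=1}^T\mathbb E\Big[\int_{x'_t}^{x_t}h_t(v)V(v,Y_t)\frac{dv}v\ \Big|\ \mathcal F_{t-1}\Big].\tag{2.4}$$

The choice $h_t=1$ gives the scale-free expectile score of Nolde and Ziegel (2017). The choice $h_t(v)=\min\{1,v^2/\max(x_t,x_t')^2\}$ gives the asymmetric squared loss, divided each day by $2(1-\tau)\max(x_t,x_t')^2$.

Standard comparisons estimate $\Delta_T$ by dropping the conditional expectations (Diebold and Mariano, 1995). Martingale arguments justify this without stationarity (Lai et al., 2011; Choe and Ramdas, 2024). For tail forecasts, the closest work to ours is Coelho (2026). That paper proves matching sample-complexity bounds in which the effective sample size is the number of exceedances. Theorem 2 below shows that this barrier disappears under (2.2).

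Brehmer and Strokorb (2019) show that expected scores cannot distinguish asymptotic tail characteristics such as the tail index. Gandy et al. (2022) assess extreme quantile estimators on subsamples at lower levels, which evaluates a method rather than the forecasts it issued. Bladt and Øhlenschlæger (2026) score normalized upper order statistics, and in their main implementation predictive laws with the same tail index are asymptotically tied. Extreme value estimation under heterogeneity typically uses a common index (Einmahl et al., 2016) or a smoothly varying one (de Haan and Zhou, 2021).

Our techniques have older roots. Linear extrapolation from heterogeneous data goes back to Good and Toulmin (1956); see also Orlitsky et al. (2016). Pairing polynomial approximation with moment-matching priors follows Lepski et al. (1999) and Cai and Low (2011). We hide a perturbation within the second-order error as Hall and Welsh (1984) do. Theorem 1 is a local form of the order-sensitivity argument of Nau (1985).

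## 3 Semiparametric GP comparison of tail forecasts

### 3.1 Exactly consistent scores

A score $S:\mathbb R^2\to\mathbb R$ is *consistent on* $\mathcal G$ if its expectations are finite and $\mathbb E_FS(\xi_\tau(F),Y)\le\mathbb E_FS(x,Y)$ for all $x$ and all $F\in\mathcal G$. Since $\mathcal G$ is a small, nonconvex class, one might hope that some such score exploits the tail model. None does.

Let $I_\tau$ be the compact interval of $\tau$-expectiles of the Pareto laws $\overline F(y)=y^{-\alpha}$, $y\ge1$, with $\alpha\in[\alpha_-,\alpha_+]$.

**Theorem 1.** *Assume that $\tau\in(1/2,1)$ and that $S$ is consistent on $\mathcal G$. Then*

$$S(x,y)\le S(x',y)\qquad\text{whenever } y<x<x' \text{ and } x,x'\in I_\tau.$$

*In particular, let the losses be i.i.d. Pareto with $\alpha\in(\alpha_-,\alpha_+)$, and let $T(1-\tau)\to0$. For any sequence of such scores, with probability tending to 1, the forecast $\xi_\tau/2$ scores at least as well as $\xi_\tau$.*

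### 3.2 An extrapolated score

For $F\in\mathcal G$ we have $\xi_\tau^\alpha\asymp\omega$. A forecast $x$ therefore implies the index

$$a=a(x)=\ell/\log x.$$

If $x$ is correct up to a bounded factor, then $a-\alpha=O(1/\ell)$. This error still changes the extrapolation by a constant factor, and it varies from day to day. It is, however, small enough for a polynomial expansion to converge very quickly.

Suppose that $J_T\to\infty$. Fix $\varepsilon\in(0,1/2)$ and set

$$k=T^{2r},\qquad J=2\lfloor(1-\varepsilon)J_T/2\rfloor,\qquad m=\lfloor\alpha_+\beta\rfloor,\qquad D=(m+1)J.$$

Let $\mathcal X$ be the interval of $x>1$ with $(1+\alpha_-)/2\le a(x)\le\alpha_++1$. For $x\in\mathcal X$, define thresholds $y_j$ and normalized layers $Z_j$, for $j\ge0$, by

$$N=\Big\lfloor\frac{\ell-\log(T/k)}a\Big\rfloor,\qquad y_j=xe^{j-N},\qquad Z_j(y)=y_j^{a}\int_1^e\mathbb 1\{y>sy_j\}\,ds.$$

Thus $y_N=x$, and if the forecast is roughly right, $y_0$ is exceeded with probability of order $k/T$. With $w=e^{1-a}$, the rare term in (2.3) is

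$$\omega\,(y/x-1)_+=\sum_{j\ge N}w^{j-N}Z_j(y).\tag{3.1}$$

Under a GP tail, $j\mapsto\mathbb EZ_j(Y)$ is a combination of geometric sequences with ratios $e^{a-\alpha-i}$, $i\ge0$. The terms with $i\ge1$ come from the location parameter. For a geometric sequence with ratio $z$, the sum in (3.1) equals

$$f(z)=\frac{z^N}{1-wz}.$$

Let $P(z)=\sum_{j<D}p_jz^j$ be the Hermite polynomial that matches $f$ and its first $J-1$ derivatives at each of the points $1,e^{-1},\dots,e^{-m}$. Define

$$\Pi(x,y)=\sum_{j<D}p_jZ_j(y),\qquad V^\star(x,y)=(1-y/x)_+-\Pi(x,y).\tag{3.2}$$

Set $V^\star=-1$ for $x$ below $\mathcal X$ and $V^\star=1$ for $x$ above $\mathcal X$. The *extrapolated score* is

$$S^\star(x,y)=\int_1^xV^\star(v,y)\,\frac{dv}v,\qquad x>0.$$

Like an ordinary score, it depends on one forecast and one loss. No parameter is estimated.

**Theorem 2.** *Assume that*

1. *condition (2.2) holds;*
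2. *$T(1-\tau)=O(1)$ and $\log\ell=o(\log T)$;*
3. *$\varepsilon\in(0,1/2)$ and $A>0$ are fixed, and $\eta_T=J_T^{-(1-2\varepsilon)J_T}$.*

*Then the following hold for $T\ge T_0$, where $T_0$ depends only on $\mathcal G$, $\varepsilon$, $A$ and the sequence $(\tau_T)$.*

*(i) For every $F\in\mathcal G$, the function $x\mapsto\mathbb E_FS^\star(x,Y)$ is strictly decreasing on $(0,e^{-\eta_T}\xi_\tau(F)]$ and strictly increasing on $[e^{\eta_T}\xi_\tau(F),\infty)$.*

*(ii) For every forecaster $x$, with probability at least $1-T^{-\varepsilon r}$,*

$$\frac1T\sum_{t=1}^T\{S^\star(x_t,Y_t)-S^\star(\xi_t,Y_t)\}\ \ge\ \frac1{16}\,\mathsf d_T(x,\xi)^2-2\eta_T^2.$$

*(iii) Suppose that $|\log(x_t/\xi_t)|\le A$ and $|\log(x'_t/\xi_t)|\le A$ for all $t$. Then each of the bounds*

$$\Big|\frac1T\sum_{t=1}^T\int_{x'_t}^{x_t}h_t(v)V^\star(v,Y_t)\frac{dv}v-\Delta_T\Big|\le\eta_T,$$

$$\Big|\frac1T\sum_{t=1}^T\big\{V^\star(x_t,Y_t)-\mathbb E[V(x_t,Y_t)\mid\mathcal F_{t-1}]\big\}\Big|\le\eta_T$$

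*holds with probability at least $1-T^{-\varepsilon r}$.*

By (i), a forecaster who minimizes the expected score reports the expectile up to a factor $e^{\eta_T}$. By (ii), the ideal forecaster beats any rival at distance at least $6\eta_T$, with no restriction on that rival.

Part (iii) covers the case where neither forecaster is ideal. Its first bound recovers the expected difference of the ordinary scores, which realized scores were meant to estimate. Its second bound provides a calibration backtest.

### 3.3 Optimal resolution

A *comparison rule* is any function of $(Y_t,x_t,x'_t)_{t\le T}$, possibly randomized, that selects one of the two forecasters. It need not be based on a score.

**Theorem 3.** *Assume that $T(1-\tau)=O(1)$, and consider any sequence of comparison rules.*

*(i) Let $\varepsilon>0$ and $J'=\lceil(1+\varepsilon)J_T\rceil$. There are independent losses satisfying (2.2) and two constant forecasters, one of them ideal, such that*

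$$\mathsf d_T(x,x')\ge\frac2{\alpha_+}(3J')^{-J'}$$

*and the rule selects the wrong forecaster with probability at least $1/2-o(1)$.*

*(ii) For any positive sequence $\theta_T=o(T^{-r})$, the same failure occurs with i.i.d. losses and $\mathsf d_T(x,x')\ge\theta_T$.*

Say that a rule *resolves* $\eta$ if it selects the ideal forecaster with probability at least $3/4$ whenever (2.2) holds, one forecaster is ideal, and $\mathsf d_T(x,x')\ge\eta$ almost surely. Let $\eta_T^*$ be the infimum of the values that some rule resolves.

**Corollary 1.** *Assume that $T(1-\tau)=O(1)$. Then $\eta^*_T\to0$ if and only if $\log\ell=o(\log T)$, and in that case*

$$\log(1/\eta_T^*)\sim J_T\log J_T.$$

*If $\log\ell/\log\log T\to\vartheta\in[1,\infty)$, then $\eta_T^*=T^{-r/\vartheta+o(1)}$. In particular, if $1-\tau=T^{-\kappa}$ for a fixed $\kappa\ge1$, then*

$$\eta_T^*=T^{-\beta/(2\beta+1)+o(1)}.$$

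By Theorem 3(ii), the exponent at polynomial levels would be no better if the losses were known to be i.i.d. Arbitrary dynamics, even of the tail index, thus cost nothing in the exponent.

If the error term in (2.1) vanishes, the model holds for every $\beta$. Every exponent below the parametric value $1/2$ is then attainable at every polynomial level.

The rule can also adapt to $\beta$, because $\mathsf d_T(x,x')$ is observed. Given a finite set of candidate values, use the score built for the smallest one satisfying $\mathsf d_T(x,x')\ge6\eta_T$. Suppose that the model and this inequality hold for a candidate $\beta_0$. The selected value is then at most $\beta_0$. Since $\mathcal G$ grows as $\beta$ decreases, Theorem 2(ii) holds for all such values at once, with probability tending to 1.

### 3.4 Quantile forecasts

For the VaR, replace $\xi_\tau$ by $q_\tau$ and take

$$V(x,y)=\mathbb 1\{y\le x\}-\omega\,\mathbb 1\{y>x\},\qquad Z_j(y)=y_j^a\,\mathbb 1\{y>y_j\},\qquad w=0.$$

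In (3.2), replace $(1-y/x)_+$ by $\mathbb 1\{y\le x\}$.

**Theorem 4.** *With these substitutions, Theorems 1–3 and Corollary 1 hold for $q_\tau$.*

Here $\mathbb E[V(x_t,Y_t)\mid\mathcal F_{t-1}]=1-\overline F_t(x_t)/(1-\tau)$. Suppose that a VaR forecaster stays within a bounded factor of the truth. Theorem 2(iii) then estimates its true average exceedance probability with relative error $O(\eta_T)$, even if no exceedance occurs.

This case also shows the link with classical extrapolation. For $m=0$ and $J=2$ one gets $\Pi=Z_0+N(Z_1-Z_0)$. Its mean is the linearization of the Weissman-type formula $\mathbb EZ_0\,(\mathbb EZ_1/\mathbb EZ_0)^N$. The estimation theory of Abbas et al. (2025) requires $\sqrt k/\ell\to\infty$ in our notation. Condition 2 of Theorem 2 requires $\sqrt k/\ell^j\to\infty$ for every fixed $j$, and Corollary 1 shows that this is necessary.

## 4 Concluding remarks

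In the semiparametric GP model, elicitability extends beyond the sample range once exact consistency is relaxed by a vanishing amount. No dynamic model is needed, and at polynomial levels the optimal exponent equals the i.i.d. one.

The results are asymptotic. The bounds contain factors $C^J$ that we have not optimized, and we make no claim about performance over a few hundred days. The $T^{o(1)}$ factor in Corollary 1 is not determined. Light tails and unbounded standardized scales are not covered. Finally, like the forecasts themselves, the comparison relies on the tail model remaining valid where there are no data.

## A Appendix: The interpolating polynomial

**Lemma 1.** *Fix an integer $m\ge0$ and $w_0\in[0,1)$. Let $0\le w\le w_0$, let $J\ge2$ be even, and let $N$ be a positive integer with $J/N\le(1-w_0)/2$. Define $f$ and $P$ as in Section 3.2, and put $K=(N/J)^{J-1}$. There is a constant $C=C(m,w_0)$ such that*

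*(a) $\sum_j|p_j|\le C^JK$;*

*(b) $P(z)\le f(z)$ if $z\ge0$ and $wz<1$;*

*(c) $P(z)\ge\max\{1+N(z-1),\,K(z-1)^{J-1}\}$ if $z\ge1$;*

*(d) $|f(ze^{-i})-P(ze^{-i})|\le(CN|z-1|/J)^J$ if $0\le i\le m$ and $|z-1|\le J/(2N)$;*

*(e) $P(ze^{-i})\ge-C^JP(z)$ if $1\le i\le m$ and $1\le z\le3/2$.*

*Proof.* Let $\Omega(z)=\prod_{i=0}^m(z-e^{-i})^J$. All derivatives of $f$ are nonnegative on $[0,1/w)$, and hence so are all its divided differences there. The error $f-P$ is $\Omega$ times such a divided difference, and $\Omega\ge0$ because $J$ is even. This proves (b).

Write $P$ in Newton form, listing the node 1 first. Every term is nonnegative for $z\ge1$. The first $J$ terms form the Taylor polynomial of $f$ at 1, so

$$P(z)\ge\sum_{j<J}\binom Nj(z-1)^j.$$

Since $\binom N{J-1}\ge K$, this proves (c).

Let $\Gamma$ be the circle $|\zeta|=1+J/N$. The function $f$ is analytic on and inside $\Gamma$, and $|f|\le Ce^J$ on $\Gamma$. On $\Gamma$ we also have $|\zeta-1|\ge J/N$, and $|\zeta-e^{-i}|\ge1/2$ for $i\ge1$. The Poisson kernel identity gives $\int_\Gamma|\zeta-1|^{-2}|d\zeta|\le2\pi N/J$. Therefore

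$$\int_\Gamma|f(\zeta)/\Omega(\zeta)|\,|d\zeta|\le C^JK.\tag{A.1}$$

For $z$ inside $\Gamma$, Hermite's formulas read

$$P(z)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(\zeta)}{\Omega(\zeta)}\,\frac{\Omega(\zeta)-\Omega(z)}{\zeta-z}\,d\zeta,\qquad f(z)-P(z)=\frac{\Omega(z)}{2\pi\mathrm i}\int_\Gamma\frac{f(\zeta)\,d\zeta}{\Omega(\zeta)(\zeta-z)}.$$

The difference quotient in the first formula is a polynomial in $z$ whose coefficients have absolute sum at most $D4^D\le C^J$. With (A.1), this proves (a).

In both (d) and (e) we have $|\Omega(ze^{-i})|\le2^D|z-1|^J$. In (d), the point $ze^{-i}$ is at distance at least $J/(2N)$ from $\Gamma$, so the second formula and (A.1) give the claim. In (e), that distance is at least $2/5$. As $f(ze^{-i})\ge0$, we obtain $P(ze^{-i})\ge-C^JK(z-1)^J$, and (c) completes the proof. □

## B Appendix: Proofs

Throughout, $T$ is large. The letters $c$ and $C$ denote positive constants that depend only on $\mathcal G$, $\varepsilon$, $A$ and $\sup_TT(1-\tau_T)$. All estimates are uniform in $F\in\mathcal G$ and in $x$. For given $F$ we write

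$$\xi=\xi_\tau(F),\qquad u=\log(x/\xi),\qquad\overline V(x)=\mathbb E_FV(x,Y),\qquad\overline V{}^\star(x)=\mathbb E_FV^\star(x,Y).$$

**Lemma 2.** *We have $|\alpha\log\xi-\ell|\le C$, and $\operatorname{sign}(u)\overline V(x)\ge\frac12\min(|u|,1)$ for all $x>0$.*

*Proof.* The function $x\overline V(x)=\mathbb E(x-Y)_+-\omega\,\mathbb E(Y-x)_+$ vanishes at $\xi$ and has slope $F+\omega\overline F\ge1$.

By (2.1), $\mathbb E|Y|\le C$, and $\overline F(x)\asymp x^{-\alpha}$ for $x\ge C$. Hence $\mathbb E(x-Y)_+\asymp x$ and $\mathbb E(Y-x)_+\asymp x^{1-\alpha}$ for $x\ge C$. It follows that $\xi\to\infty$ uniformly and that $\omega\xi^{-\alpha}\asymp1$. This is the first claim.

The slope bound gives $\operatorname{sign}(u)\overline V(x)\ge|1-e^{-u}|\ge\frac12\min(|u|,1)$. □

**Proof of Theorem 1.** Fix $y<x<x'$ with $x,x'\in I_\tau$. For $v\in[x,x']$, let $F_v$ be the Pareto law with expectile $v$. Let $F_{v,s}$ be the mixture of $F_v$, with weight $1-s$, and the point mass at $y$, with weight $s$.

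Taking $\lambda=1-s$ in (2.1) shows that $F_{v,s}\in\mathcal G$ for all $s\le s_0$, where $s_0>0$ does not depend on $v$. The expectile of $F_{v,s}$ is continuous in $(v,s)$, and it is less than $v$ when $s>0$. By compactness, there is $h>0$, independent of $v$, such that every $v'\in[v-h,v)$ equals $\xi_\tau(F_{v,s})$ for some $s\in(0,s_0]$.

Consistency at $F_{v,s}$, and then at $F_v$, gives

$$0\ge\mathbb E_{F_{v,s}}[S(v',Y)-S(v,Y)]\ge s\,[S(v',y)-S(v,y)].$$

Finitely many such steps lead from $x'$ to $x$, which proves the first claim.

For the second claim, Lemma 2 shows that $\xi_\tau/2\in I_\tau$ for large $T$, and that $\mathbb P(\max_tY_t\ge\xi_\tau/2)\le CT/\omega\to0$. □

The next result contains the main estimates. Write $\eta=\eta_T$ and $\varsigma=T^{1-2\varepsilon r}\eta^2$.

**Proposition 1.** *Under conditions 2 and 3 of Theorem 2, for all $F\in\mathcal G$ and $x>0$,*

*(a) $|\overline V{}^\star(x)-\overline V(x)|=o(\eta)$ if $|u|\le A$;*

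*(b) $\operatorname{sign}(u)\overline V{}^\star(x)\ge\frac12\min(|u|,1)-o(\eta)$;*

*(c) $\mathbb E_FV^\star(x,Y)^2\le\varsigma\,(1+|\overline V{}^\star(x)|)$.*

*Proof.* **Step 1: orders of magnitude.** Since $\ell\ge\log T-C$, we have $J=O(\log T/\log\log T)$. For $x\in\mathcal X$, the definitions give

$$N\asymp\log x\asymp\ell,\qquad T/k\le y_0^a\le CT/k,\qquad T^c\le y_0\le x,\qquad(T/k)^{-\beta}=T^{-r}.$$

Moreover $J\to\infty$, $J/N\to0$, $C^J=T^{o(1)}$ and $\ell=T^{o(1)}$. Lemma 1 therefore applies with $w_0=e^{(1-\alpha_-)/2}$.

We have $J\sim(1-\varepsilon)J_T$ and $1\le K\le(\ell/J)^J\le J^{-J}T^{(1-\varepsilon)r}$. So for every constant $C$,

$$(C/J)^J=o(\eta),\qquad C^JKT^{-r}=o(\eta T^{-\varepsilon r}).\tag{B.1}$$

In particular $C^JK^2T/k=o(\varsigma)$, and $\varsigma\to\infty$.

By Lemma 2, $\mathcal X$ eventually contains $[e^{-A}\xi,e^A\xi]$. Claims (b) and (c) are then immediate for $x\notin\mathcal X$. From now on, $x\in\mathcal X$.

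**Step 2: expansions.** Put $\delta=a-\alpha$ and $z=e^\delta$. Then $|\delta|\le C$ and $wz=e^{1-\alpha}\le e^{1-\alpha_-}<1$. By Lemma 2,

$$\delta\log x=-\alpha u+O(1).\tag{B.2}$$

Since $m+1>\alpha\beta$, the binomial series and (2.1) give, for $v\ge2M$,

$$\overline F(v)=\sum_{i=0}^m\lambda_iv^{-\alpha-i}+O(v^{-\alpha(1+\beta)}).$$

Here $\lambda_0=\lambda$ and $0\le\lambda_i\le C$. The coefficients are nonnegative because $b\ge0$. Set $\nu_i=\lambda_i\int_1^es^{-\alpha-i}ds$, so that $0\le\nu_i\le C$ and $\nu_0\ge c$. For all $j\ge0$,

$$\mathbb EZ_j(Y)=y_0^\delta\Big[\sum_{i=0}^m\nu_iy_0^{-i}(ze^{-i})^j+O(y_0^{-\alpha\beta}z^j)\Big].$$

Using Lemma 1(a) and (3.1), we deduce

$$\mathbb E\,\Pi(x,Y)=y_0^\delta\Big[\sum_{i=0}^m\nu_iy_0^{-i}P(ze^{-i})+O(y_0^{-\alpha\beta}C^JK)\Big],\tag{B.3}$$

$$\omega\,\mathbb E(Y/x-1)_+=y_0^\delta\Big[\sum_{i=0}^m\nu_iy_0^{-i}f(ze^{-i})+O(y_0^{-\alpha\beta}z^N)\Big].\tag{B.4}$$

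**Step 3: forecasts with $u\ge-A$.** By (B.2), $N\delta\le C$. Hence $y_0^\delta\le C$, $z^N\le C$ and $y_0^{-\alpha\beta}=y_0^{-a\beta}y_0^{\delta\beta}\le CT^{-r}$. By (B.1), the remainders in (B.3) and (B.4) contribute $o(\eta)$. Thus

$$\overline V{}^\star(x)-\overline V(x)=y_0^\delta\sum_{i=0}^m\nu_iy_0^{-i}\,(f-P)(ze^{-i})+o(\eta).$$

The sum is nonnegative by Lemma 1(b). Together with Lemma 2, this proves (b) for $u\ge0$.

If $|u|\le A$, then $N|z-1|\le C\le J/2$. Lemma 1(d) bounds the sum by $(C/J)^J=o(\eta)$. This proves (a).

**Step 4: forecasts with $\delta\ge0$.** We show that the bracket in (B.3) is at least $(\nu_0-o(1))P(z)$.

Suppose first that $\delta\le\varepsilon/2$. Then $z\le3/2$ and $\alpha/a\ge1-\varepsilon/2$, so $y_0^{-\alpha\beta}\le T^{-r(1-\varepsilon/2)}$. By (B.1), the remainder in the bracket is $o(1)$, while $P(z)\ge1$. By Lemma 1(e), the terms with $i\ge1$ sum to at least $-C^Jy_0^{-1}P(z)=-o(1)P(z)$.

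Suppose next that $\delta>\varepsilon/2$. Lemma 1(c) gives $K\le(2/\varepsilon)^JP(z)$. By Lemma 1(a), the remainder and the terms with $i\ge1$ have total absolute value at most $C^J(y_0^{-1}+y_0^{-\beta})P(z)=o(1)P(z)$.

In both cases, Lemma 1(c) yields

$$\mathbb E\,\Pi(x,Y)\ge c\,y_0^\delta(1+N\delta)\qquad\text{for }\delta\ge0.\tag{B.5}$$

The constants in (B.2) and (B.5) do not depend on $A$, and $\mathbb E(1-Y/x)_+\le2$. So there is a constant $A_0$ such that $\overline V{}^\star(x)\le-1$ whenever $u\le-A_0$. For $-A_0\le u\le0$, use Lemma 2 and (a) with $A=A_0$. This completes the proof of (b).

**Step 5: second moment.** For $j<D$ we have $0\le Z_j(y)\le C^Jy_0^a\,\mathbb 1\{y>y_0\}$. Therefore

$$\mathbb E\,\Pi(x,Y)^2\le C^JK^2y_0^{2a-\alpha}\le C^JK^2(T/k)\,y_0^\delta=o(\varsigma)\,y_0^\delta.$$

If $\delta\le0$, then $y_0^\delta\le1$. If $\delta\ge0$, then (B.5) gives $y_0^\delta\le C(1+|\overline V{}^\star(x)|)$. Finally, $\mathbb E(1-Y/x)_+^2\le C$ by (2.1). This proves (c). □

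**Proof of Theorem 2.** Fix $F\in\mathcal G$ and let $\psi(s)=\operatorname{sign}(s)\overline V{}^\star(\xi e^s)$. By Proposition 1(b), for large $T$,

$$\psi(s)\ge\tfrac14\min(|s|,1)-\eta\,\mathbb 1\{|s|<\eta\}.\tag{B.6}$$

This proves (i).

For (ii), let $I$ be the interval between $0$ and $u$, and put

$$U=S^\star(x,Y)-S^\star(\xi,Y),\qquad H=\mathbb EU+2\eta^2.$$

Since $\mathbb EU=\int_I\psi$, inequality (B.6) gives

$$H\ge\tfrac18\min(u^2,1)+\eta^2,\qquad H\ge\int_I|\psi|.\tag{B.7}$$

The integrand defining $U$ is random only on $I'=\{s\in I:\xi e^s\in\mathcal X\}$, and $|I'|\le\min(|u|,\ell)\le\ell\min(|u|,1)$. The Cauchy–Schwarz inequality, Proposition 1(c) and (B.7) give

$$\operatorname{Var}U\le\varsigma|I'|\int_{I'}(1+|\psi|)\le\varsigma\{\ell^2\min(u^2,1)+\ell H\}\le9\varsigma\ell^2H.$$

Apply this conditionally on $\mathcal F_{t-1}$, with $F=F_t$ and $x=x_t$, and write $U_t$ and $H_t$ for the resulting quantities.

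The inequality of Dubins and Savage (1965) states that square-integrable martingale differences $X_t$ with conditional variances $\sigma_t^2$ satisfy, for all $s_1,s_2>0$,

$$\mathbb P\Big(\sum_{t\le T}X_t\ge s_1+s_2\sum_{t\le T}\sigma_t^2\Big)\le\frac1{1+s_1s_2}.$$

Take $X_t=\mathbb E[U_t\mid\mathcal F_{t-1}]-U_t$. These variables are square-integrable by (2.1), because $\Pi$ is bounded. Take $s_1=T\eta^2/2$ and $s_2=1/(18\varsigma\ell^2)$. The exceptional probability is at most $36\ell^2T^{-2\varepsilon r}\le T^{-\varepsilon r}$. Outside the exceptional event,

$$\sum_tU_t\ge\frac12\sum_tH_t-\frac52T\eta^2\ge\frac T{16}\,\mathsf d_T(x,\xi)^2-2T\eta^2,$$

where the last step uses (B.7). This proves (ii).

For (iii), note that $|\overline V(x)|\le C$ when $|u|\le A$, because $\omega x^{-\alpha}\le C$. By Proposition 1(a) and (c), each of the two errors is the sum of a term that is $o(\eta)$ and a martingale average with variance at most $C\varsigma/T$. Chebyshev's inequality bounds the probability that the error exceeds $\eta$ by $CT^{-2\varepsilon r}\le T^{-\varepsilon r}$. □

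**Proof of Theorem 3.** We construct two families of laws in $\mathcal G$. All laws in a family have the same expectile, and mixtures of the two families cannot be distinguished.

In this proof, $J\ge1$ is an integer with $J=o(\log T)$, and $\theta\in(0,1]$. Both are chosen at the end. Let $\alpha=(\alpha_-+\alpha_+)/2$, and define $x_0$, $\phi$, $y_*$ and $R$ by

$$(\alpha-1)x_0^\alpha=\omega-1,\qquad\phi=\frac\theta{J\log x_0},\qquad y_*^\alpha=T^{1-2r},\qquad R(y)=J^2(\phi\log y)^J.$$

Note that $y_*/x_0\to0$. We assume for now that

$$R(2y_*)=o(T^{-r}).\tag{B.8}$$

**Step 1: two forecasts and two priors.** For $0\le j\le J$, let $\alpha_j=\alpha+j\phi$, and let $[j]\in\{0,1\}$ be the parity of $j$. For large $T$, all $\alpha_j$ lie in $[\alpha,\alpha_+]$. For $i=0,1$ put

$$\Sigma_i(x)=\sum_{[j]=i}\binom Jjx^{-\alpha_j}.$$

Define $x_1$ by $\Sigma_1(x_1)=\Sigma_0(x_0)$, and call this common value $\Sigma$.

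By the binomial theorem, $\Sigma_0(x_0)/\Sigma_1(x_0)=(1+s)/(1-s)$, where $s=\tanh^J(\theta/(2J))$. We have $(\theta/(3J))^J\le s\le\tanh(1/2)$. The derivative of $-\log\Sigma_1$ with respect to $\log x$ lies in $[\alpha,\alpha_+]$. Hence

$$\frac2{\alpha_+}\Big(\frac\theta{3J}\Big)^J\le\log\frac{x_0}{x_1}\le1.\tag{B.9}$$

The weights $W_j=\binom Jjx_{[j]}^{-\alpha_j}/\Sigma$ sum to 1 over even $j$, and also over odd $j$.

**Step 2: the laws.** Define

$$\pi_j^0(y)=\frac{x_{[j]}^{\alpha_j}\,y^{1-\alpha_j}}{\omega-1},\qquad g(y)=\sum_{j=0}^J(-1)^jW_j\pi_j^0(y)=\frac{y^{1-\alpha}(1-y^{-\phi})^J}{(\omega-1)\Sigma}.$$

Then $-(\pi_j^0)'(y)=\lambda_jy^{-\alpha_j}$, where

$$\lambda_j=\frac{\alpha_j-1}{\alpha-1}\,x_0^{j\phi}\Big(\frac{x_{[j]}}{x_0}\Big)^{\alpha_j}\in[e^{-\alpha_+},3].$$

For $t\ge1$, the function $(1-e^{-\phi t})^J$ and its first two derivatives are at most $J^2(\phi t)^J$ in absolute value. Also $(\omega-1)\Sigma\ge\alpha-1$. It follows that

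$$|g^{(i)}(y)|\le Cy^{1-\alpha-i}R(y)\qquad\text{for } i=0,1,2\text{ and }y\ge2M.\tag{B.10}$$

Fix a smooth function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $y\ge2M$, set

$$\pi_j(y)=\pi_j^0(y)+[j]\,g(y)\chi(y/y_*).$$

On $[2M,2y_*]$ we have $y^{\alpha_j-\alpha}\le e$. So (B.8) and (B.10) show that $\pi_j''>0$ and that

$$|-\pi_j'(y)-\lambda_jy^{-\alpha_j}|\le o(T^{-r})\,y^{-\alpha}\,\mathbb 1\{y\le2y_*\}\le My^{-\alpha_j(1+\beta)}.$$

The last step uses $y_*^{-\alpha\beta}=T^{-r}$.

Let $G_j$ have density $\pi_j''$ on $(2M,\infty)$, an atom of mass $\pi_j(2M)-2M\pi_j'(2M)$ at $-1$, and its remaining mass at $0$. The first two parts have total mass at most

$$3(2M)^{1-\alpha}\{2+1/(\alpha-1)\}+o(1).$$

For $M$ large in terms of $\alpha_\pm$, this is less than 1 and $\lambda_j\in[1/M,M]$. Hence $G_j\in\mathcal G$.

The law $G_j$ has mean zero, and $\mathbb E_{G_j}(Y-y)_+=\pi_j(y)$ for $y\ge2M$. For a law with mean zero, the expectile equation is $x=(\omega-1)\mathbb E(Y-x)_+$. Since $x_{[j]}>2y_*$, we conclude that

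$$\xi_\tau(G_j)=x_{[j]}.$$

**Step 3: the mixtures are close.** Let $Q_i=\sum_{[j]=i}W_jG_j$. For $y\ge2M$,

$$\sum_j(-1)^jW_j\pi_j(y)=g(y)\{1-\chi(y/y_*)\}.$$

This vanishes on $[2M,y_*]$, so $Q_0$ and $Q_1$ coincide on $(-\infty,y_*]$, atoms included.

Above $y_*$, their densities differ by at most $Cy^{-1-\alpha}R(y)$, by (B.10). The density of $Q_0$ there is at least $cy^{-1-\alpha-J\phi}$. Moreover $R(y)\le R(y_*)(y/y_*)^{J/\log y_*}$ for $y\ge y_*$. Since $J/\log y_*\to0$, $J\phi\to0$ and $y_*^{J\phi}\le e$, we obtain

$$\int\Big(\frac{dQ_1}{dQ_0}-1\Big)^2dQ_0\le C\int_{y_*}^\infty y^{-1-\alpha+J\phi}R(y)^2\,dy\le Cy_*^{-\alpha}R(y_*)^2=o(1/T).$$

The total variation distance between $Q_0^{\otimes T}$ and $Q_1^{\otimes T}$ therefore tends to zero.

**Step 4: conclusion.** Let the two forecasters announce the constants $x_0$ and $x_1$ every day. Under scenario $i$, draw indices $j_1,\dots,j_T$ independently from the weights $W_j$ of parity $i$. Then draw $Y_t$ from $G_{j_t}$, independently over $t$. The losses have joint law $Q_i^{\otimes T}$.

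By Step 3, there is a scenario $i$ in which the rule rejects $x_i$ with probability at least $1/2-o(1)$. The same is then true for some fixed sequence $(j_t)$ of parity $i$. For that sequence, the losses are independent, (2.2) holds, and the constant forecaster $x_i$ is ideal. The distance between the forecasters is bounded below by (B.9).

It remains to choose $J$ and $\theta$ and to check (B.8).

For (i), take $\theta=1$ and $J=J'$. Since $J\ge r\log T/\log\ell$, we have $\phi\log(2y_*)\le C\log\ell/\ell$. Using $J^2\le4^J$,

$$R(2y_*)\le\Big(\frac{C\log\ell}\ell\Big)^J\le\ell^{-(1-o(1))(1+\varepsilon)J_T}=T^{-(1-o(1))(1+\varepsilon)r}=o(T^{-r}).$$

For (ii), take $J=1$ and $\theta=3\alpha_+\theta_T/2$. Then $R(2y_*)\le\theta=o(T^{-r})$. Each prior is now a point mass, so the losses are i.i.d. □

**Proof of Corollary 1.** The condition $\log\ell=o(\log T)$ means that $J_T\to\infty$. If it fails, $J_T$ is bounded along a subsequence, and Theorem 3(i) keeps $\eta_T^*$ away from zero along that subsequence.

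If it holds, the rule that selects the smaller average of $S^\star$ resolves $6\eta_T$, by Theorem 2(ii). Together with Theorem 3(i), this gives

$$1-2\varepsilon-o(1)\le\frac{\log(1/\eta_T^*)}{J_T\log J_T}\le1+\varepsilon+o(1)$$

for every $\varepsilon\in(0,1/2)$. Finally, if $\log\ell\sim\vartheta\log\log T$, then $\log J_T\sim\log\log T$, and so $J_T\log J_T\sim(r/\vartheta)\log T$. □

**Proof of Theorem 4.** We list the changes to the proofs above.

*Theorem 1.* For small $s$, the $\tau$-quantile of $F_{v,s}$ is $v(1-s)^{1/\alpha}$. This is continuous and less than $v$ for $s>0$, which is all that the argument uses.

*Lemma 2.* Write $q=q_\tau(F)$. Now $\overline V(x)=1-(1+\omega)\overline F(x)$, which is nondecreasing. The inequalities $\overline F(q)\le1-\tau\le\overline F(q-)$ and (2.1) give

$$(1+\omega)\lambda(q-b)^{-\alpha}=1+O(\omega^{-\beta}).$$

Hence $|\alpha\log q-\ell|\le C$. For $|u|\le1$,

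$$\overline V(qe^u)=1-\Big(\frac{qe^u-b}{q-b}\Big)^{-\alpha}+O(\omega^{-\beta}).$$

Since $b\ge0$, the logarithm of the ratio in parentheses has the sign of $u$ and absolute value at least $|u|$. By monotonicity of $\overline V$, the second claim of Lemma 2 then holds for all $u$, up to an error $O(\omega^{-\beta})$. This error is $O(T^{-\beta})=o(\eta)$, by (B.1), so it is absorbed in Proposition 1(b).

*Proposition 1 and Theorem 2.* Identity (3.1) becomes $\omega\,\mathbb 1\{y>x\}=Z_N(y)$, and $f(z)=z^N$. The expansions (B.3) and (B.4) hold with $\nu_i=\lambda_i$ and with $\omega\overline F(x)$ on the left of (B.4). The remaining steps are unchanged.

*Theorem 3.* Define $x_0$ by $x_0^\alpha=1+\omega$, and keep Step 1. In Step 2, put $\lambda_j=x_{[j]}^{\alpha_j}/(1+\omega)\in[e^{-\alpha_+},3]$ and

$$g(y)=\sum_j(-1)^jW_j\lambda_jy^{-\alpha_j}=\frac{y^{-\alpha}(1-y^{-\phi})^J}{(1+\omega)\Sigma}.$$

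Define $\overline G_j(y)=\lambda_jy^{-\alpha_j}+[j]\,g(y)\chi(y/y_*)$ for $y\ge2M$, and put the remaining mass at $0$. Then $q_\tau(G_j)=x_{[j]}$.

We have $|g^{(i)}(y)|\le Cy^{-\alpha-i}R(y)$ for $i=0,1$. This gives the same bounds on survival functions and densities as before, so $G_j\in\mathcal G$ and Steps 3 and 4 apply. Corollary 1 follows as above. □
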